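\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mim}{\operatorname{mim}}
\newcommand{\FD}{\textsc{Fair $k$-Division Under Conflicts}}

\begin{document}

\title{Fair allocation with conflict graphs:\\
approximation schemes parameterized by the number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indivisible items are to be allocated to $k$ agents with additive profits, so
that every bundle is independent in a conflict graph and the smallest profit is
as large as possible. Approximation schemes are known for cocomparability
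graphs, biconvex bipartite graphs, graphs of bounded treewidth, and chordal
graphs, but the exponents of their running times grow with $k$. Assuming
$\mathrm{FPT}\neq\mathrm{W}[1]$, we determine for each of these classes whether
this is necessary.

For cocomparability graphs we compute a $(1-\eps)$-approximation in time
$f(k,\eps)$ times a fixed polynomial. The agents may even have different conflict
graphs, provided that a common cocomparability ordering is given. We also obtain
such a scheme for graphs given with a layout of bounded mim-width and a coloring
with boundedly many colors. This covers convex bipartite graphs and graphs of
bounded treewidth. In contrast, it is W[1]-hard to beat the ratio $47/48$ on split
graphs, and on graphs of mim-width at most three. We also settle the open case of
chordal bipartite graphs, where the problem is strongly NP-hard for every
$k\ge2$. Our methods further yield parameterized approximation schemes for
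just-in-time scheduling on $k$ unrelated machines, and for weighted vertex cover
parameterized by the mim-width of a given layout.
\end{abstract}

\section{Introduction}

In many allocation problems certain pairs of items cannot go to the same agent.
Consider a timetable of deliveries to be shared among $k$ carriers. A carrier can
perform two deliveries only if it can reach the second after finishing the first.
The carriers value the deliveries differently, and we want the carrier that is
worst off to earn as much as possible.

Chiarelli, Krnc, Milani\v{c}, Pferschy, Piva\v{c}, and Schauer~\cite{source}
modeled such situations by a conflict graph on the items. For four classes of
conflict graphs they gave a fully polynomial-time approximation scheme (FPTAS)
for every fixed $k$. One of them is the class of cocomparability graphs, which
captures the example above. Their dynamic programs keep track of all agents at
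once, and the running time bounds for $n$ items are at least $n^k$. In this paper
we ask when the number of agents can be removed from the exponent.

\subsection{Problem definitions}

A \emph{partial $k$-coloring} of a graph is a sequence $(X_1,\dots,X_k)$ of
pairwise disjoint independent sets. For profit functions $p_1,\dots,p_k$, its
\emph{satisfaction level} is $\min_j p_j(X_j)$, where
$p_j(X)=\sum_{v\in X}p_j(v)$.

\medskip
\noindent\FD\\[.5ex]
\begin{tabular}{@{}ll}
\textbf{Input:} & A graph $G=(V,E)$ and profit functions
$p_1,\dots,p_k:V\to\mathbb Z_{\ge0}$.\\
\textbf{Task:} & Find a partial $k$-coloring of $G$ whose satisfaction level is
maximum.
\end{tabular}
\medskip

We write $|I|$ for the encoding length of an instance, with profits in binary.

\begin{definition}
An \emph{efficient parameterized approximation scheme} (EPAS) takes an instance
and a number $\eps\in(0,1/2]$, and returns a solution of value at least $1-\eps$
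times the optimum. Its running time is $f(k,\eps)\,|I|^{O(1)}$, where $f$ is
computable and the exponent depends on neither $k$ nor $\eps$.
\end{definition}

Even without conflicts, the dependence on either parameter cannot be made
polynomial.

\begin{observation}\label{obs:form}
For edgeless conflict graphs there is no approximation scheme with running time
$f(\eps)|I|^{O(1)}$ unless $\mathrm P=\mathrm{NP}$, and none with running time
$f(k)(|I|/\eps)^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$.
\end{observation}

The first statement follows from~\cite{BD}. For the second, recall that bin
packing with $k$ bins of capacity $B$ is W[1]-hard even with unary
input~\cite{JKMS}. Add unit items until the total size is $kB$, use the sizes as
profits, and take $\eps=1/(2B)$.

\subsection{Our goal and contributions}

Our goal is to decide which of the four classes of~\cite{source} admit an EPAS.
They all behave alike for fixed $k$, but Table~\ref{tab} shows that they differ
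once $k$ is a parameter.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Conflict graphs & Result & Reference\\
\hline
cocomparability & EPAS & Theorem~\ref{thm:cocomp}\\
mim-width $w$, $\chi$ colors (layout and coloring given) & EPAS &
Theorem~\ref{thm:mim}\\
convex bipartite (including biconvex) & EPAS & Corollary~\ref{cor:classes}\\
bounded treewidth & EPAS & Corollary~\ref{cor:classes}\\
\hline
chordal, even split & no EPAS & Theorem~\ref{thm:split}\\
mim-width at most $3$ (layout given) & no EPAS & Theorem~\ref{thm:split}\\
chordal bipartite & no PTAS for $k\ge3$ & Theorem~\ref{thm:cb}\\
\hline
\end{tabular}
\caption{Our results. The last row assumes $\mathrm P\ne\mathrm{NP}$, and the two
rows above it assume $\mathrm{FPT}\ne\mathrm W[1]$.}
\label{tab}
\end{table}

Our main result is the EPAS for cocomparability graphs, a class that contains the
interval and permutation graphs. Here the bundles are chains in a partial order.
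Rounding the profits is not enough, because the dynamic program also remembers
the last item of each of the $k$ chains. We compress the options of each agent
separately, without looking at the other agents. We first select a set of items
in which every chain has many substitutes, and then we describe the chains of
this set approximately by an automaton with polylogarithmically many states. The
product of $k$ such automata is small enough to be searched. The resulting
function $f$ is doubly exponential.

Our second scheme runs in time $(kw\chi/\eps)^{O(kw)}|I|^{O(1)}$ on a graph given
with a layout of mim-width $w$ and a $\chi$-coloring. Thus the mim-width also
leaves the exponent. Both schemes are deterministic. They also apply to the sum
of the profits, and to arbitrary individual profit targets.

The hardness results are in Section~\ref{sec:hard}. They show that the first
scheme does not extend to chordal graphs and that the second one needs the bound
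on $\chi$. They also settle the complexity for chordal bipartite graphs, which
was left open in~\cite{source}. Section~\ref{sec:alg} contains the schemes, and
Section~\ref{sec:app} applies them to scheduling and to vertex cover.

\subsection{Overview of related work}

The closest work is~\cite{source} and its sequel~\cite{sequel}. The latter gives
an FPTAS, for fixed $k$, for convex bipartite graphs and for graphs of bounded
clique-width or tree-independence number. Exact parameterized algorithms for
allocation with conflicts were studied in~\cite{Bandopadhyay}, and other fairness
notions in~\cite{HH,Equbal}. To our knowledge, no EPAS was known even for interval
conflict graphs.

For interval graphs, maximizing the total profit is a classical scheduling
problem. It is solvable in time $n^{O(k)}$~\cite{AS,SV} and is W[1]-hard with
parameter $k$~\cite{HIMS}. Mim-width was introduced by
Vatshelle~\cite{Vatshelle}. Given a layout of mim-width $w$, a maximum independent
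set can be found in time $n^{O(w)}$~\cite{BV,BTV}, and this problem is W[1]-hard
with parameter $w$~\cite{FGR}.

We use several known ideas. Rounding the \emph{values} in a dynamic program of
logarithmic depth is due to Lampis~\cite{Lampis}; Lemma~\ref{lem:dp} is an instance
of his method, which by itself suffices for bounded treewidth. What we add is the
compression of the \emph{combinatorial} states. Lemma~\ref{lem:kernel} combines a
sunflower-type replacement argument (see~\cite{book}) with shifting in the style
of Baker~\cite{Baker}. Bounded VC-dimension was used for parameterized
approximation of coverage problems in~\cite{BKL}. Our first reduction builds on
the link between split graphs and set covering~\cite{YG} and on partition
systems~\cite{Feige}. The second is in the spirit of hardness proofs for list
coloring of chordal bipartite graphs~\cite{HJP}.

\subsection{Definitions and notation}

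Graphs are finite and simple, $n=|V|$, and logarithms have base two unless
indicated. We write $N(S)$ for the set of vertices with a neighbor in $S$. A
\emph{split graph} is a graph whose vertex set is the union of a clique and an
independent set; such graphs are chordal. A graph is \emph{chordal bipartite} if
all its induced cycles have length four.

An ordering of $V$ is a \emph{cocomparability ordering} of $G$ if the relation
``$u$ precedes $v$ and $uv\notin E$'' is transitive. The \emph{cocomparability
graphs} are the graphs with such an ordering, and one can be found in polynomial
time~\cite{Spinrad}.

A \emph{layout} of $V$ is a rooted binary tree whose leaves are the elements of
$V$. For a node $t$, let $V_t$ be the set of leaves below $t$. For $A\subseteq V$,
let $\mim(A)$ be the maximum size of an induced matching in the bipartite graph
formed by the edges between $A$ and $V\setminus A$. The \emph{mim-width} of the
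layout is $\max_t\mim(V_t)$. The mim-width of $G$ is the minimum over all layouts.

Since $e^x\ge x^g/g!$ for $x\ge0$, every positive integer $g$ satisfies
\begin{equation}\label{eq:log}
(\log n)^g\le 2^g\,g!\;n .
\end{equation}

\section{Hardness results}\label{sec:hard}

Profits that are not specified in this section are zero.

\subsection{Split graphs and graphs of bounded mim-width}

\begin{theorem}\label{thm:split}
Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm with running time
$f(k)|I|^{O(1)}$ approximates \FD{} within a ratio greater than $47/48$ on split
graphs. The same holds for graphs given with a layout of mim-width at most $3$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard~\cite{book}. We
are given a graph $J$ with a partition $W_1,\dots,W_r$ of its vertex set, where
$r\ge4$, and ask for a clique with one vertex in each part.

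There is one agent for each pair $\{i,i'\}$ of distinct indices, so
$k=\binom r2$. The \emph{options} of this agent are the edges between $W_i$ and
$W_{i'}$. For each $i$, arrange the $r-1$ agents containing $i$ in a directed
cycle, and call its arcs \emph{links} with label $i$. Each agent lies on four
links. The required clique exists if and only if every agent can choose an option
so that, on each link with label $i$, the two options have the same end in $W_i$.

Let $D=2^s$ be the least power of two larger than $|V(J)|$, and identify the
vertices of $J$ with distinct nonzero vectors in $\mathbb F_2^s$. For each link
create a copy of $\mathbb F_2^s$ as a set of items. All these items form an
independent set $U$. Let $U_j$ be the set of the $4D$ items on the links of agent
$j$, and give them profit $1$ for $j$.

For an option $e$ of $j$ we define a set $S_{j,e}\subseteq U_j$ of size $2D$.
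Consider a link of $j$ with label $i$, and let $x$ be the end of $e$ in $W_i$. From
this link, $S_{j,e}$ contains the items $u$ with $\langle x,u\rangle=0$ if $j$ is
its tail, and those with $\langle x,u\rangle=1$ if $j$ is its head.

To obtain a split graph, add a clique of items $z_{j,e}$, one for each agent $j$
and each option $e$ of $j$. Join $z_{j,e}$ to $U_j\setminus S_{j,e}$ and give it
profit $4D$ for $j$. Then:
\begin{itemize}
\item[($*$)] If $X$ is independent and $p_j(X)>4D$, then
$p_j(X)\le4D+|X\cap S_{j,e}|$ for some option $e$ of $j$.
\end{itemize}

If the clique exists, give each agent $j$ the set $\{z_{j,e}\}\cup S_{j,e}$, where
$e$ is its option in the clique. The two agents on a link receive complementary
halves of its items. The satisfaction level is $6D$.

Suppose that there is no such clique, and consider a solution with satisfaction
level above $4D$. Choose options as in ($*$). On some link they have different
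ends $x,x'$ in the relevant part. These vectors are linearly independent, so the
two sets $S_{j,e}$ together contain only $3D/4$ items of the link. One of the two
agents therefore holds at most $3D/8$ items of its set on this link. By ($*$) its
profit is at most $4D+3D/8+3\cdot D/2=\frac{47}{48}\cdot6D$.

For the second statement, replace each $z_{j,e}$ by an independent set
$Z_{j,e}=\{z_{j,e,u}:u\in U_j\}$ of items with profit $1$ for $j$. Make distinct
sets $Z_{j,e}$ complete to each other. The only edges to $U$ are $z_{j,e,u}u$ for
$u\notin S_{j,e}$. An independent set meets at most one set $Z_{j,e}$, and it
contains both $z_{j,e,u}$ and $u$ only if $u\in S_{j,e}$. Hence ($*$) still holds.
Also $Z_{j,e}\cup S_{j,e}$ is independent, so the analysis is unchanged.

Order the items so that each group consisting of an item $u\in U$ and all the
items $z_{j,e,u}$ is consecutive. Take the layout whose inner nodes correspond to
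the prefixes. A prefix splits at most one group, so a matching across it has at
most one edge meeting $U$. Suppose that an induced matching across it has three
other edges $a_1b_1,a_2b_2,a_3b_3$, with the $a_i$ in the prefix. The non-edges
$a_2b_3$, $b_3a_1$, $a_1b_2$ put $a_2$ and $b_2$ in the same set $Z_{j,e}$, a
contradiction. Thus the mim-width is at most $3$.
\end{proof}

\subsection{Chordal bipartite graphs}

\begin{theorem}\label{thm:cb}
On chordal bipartite graphs, \FD{} is strongly NP-hard for every fixed $k\ge2$.
For every fixed $k\ge3$ it has no PTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
It suffices to treat $k=2$ and $k=3$. Each further agent can be given a new
isolated item of polynomially large profit that only this agent values.

Let $J$ be a graph with $\nu$ vertices and $m$ edges. Start from the complete
bipartite graph with sides $V(J)$ and $E(J)$. For each edge $y$ and each end $x$ of
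$y$, add a path $x\,a_{xy}\,b_{xy}\,y$ with two new vertices. An induced cycle
through a new vertex contains this path and the edge $xy$. Hence the resulting
graph $G(J)$ is chordal bipartite. Each agent will \emph{like} some items, and we
only allocate items to agents that like them.

\emph{Two agents.} Agent~1 likes all items $x$, $a_{xy}$, $b_{xy}$, and agent~2
likes all items $y$, $b_{xy}$. Let $2\le\ell<\nu$. We claim that $J$ has a clique
of size $\ell$ if and only if the agents can receive at least $q_1=\nu+2m-\ell$ and
$q_2=m+\binom\ell2$ items, respectively.

Given a clique $Z$, let agent~1 take $V(J)\setminus Z$. For an edge $y$ inside $Z$,
agent~1 takes both items $a_{xy}$ and agent~2 takes both items $b_{xy}$. For every
other edge $y$, agent~1 takes both items $b_{xy}$ and agent~2 takes $y$.

Conversely, agent~1 holds at most $1+\deg_J(x)$ items among $x$ and the items
$a_{xy},b_{xy}$. Let $Z$ be the set of those $x$ for which it holds fewer. Then
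$|Z|\le\ell$, and for $x\notin Z$ agent~1 holds $x$ and every $b_{xy}$. Among $y$ and
its two items $b_{xy}$, agent~2 holds at most two items, and two only if both ends
of $y$ are in $Z$. So $Z$ spans at least $\binom\ell2$ edges, proving the claim.
Give the liked items profit $q_2$ for agent~1 and $q_1$ for agent~2, and ask for
satisfaction level $q_1q_2$.

\emph{Three agents.} Let $J$ be cubic. Agent~1 likes $V(J)$ and agent~2 likes
$E(J)$. For an edge $y$, denote its two paths by $x\,a\,b\,y$ and $x'a'b'y$.
Agent~1 likes $a,b,a'$, agent~2 likes $b,b'$, and agent~3 likes $a',b'$. Liked items
have profit~$1$. Form a graph on the pairs (item, agent liking it), joining two
pairs if they cannot occur in the same solution. Its edges are exactly those of
the paths
\[
(x,1),(a,1),(b,1),(b,2),(y,2),(b',2),(b',3),(a',3),(a',1),(x',1).
\]
This is $J$ with each edge subdivided eight times. So the maximum total profit is
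$\alpha(J)+4m$, where $\alpha$ denotes the independence number.

Take three disjoint copies of this instance, with the agents shifted cyclically.
The optimal satisfaction level is then $\alpha(J)+4m$: averaging gives the upper
bound, and the three shifts of an optimal solution attain it. Since
$4m=6\nu\le24\alpha(J)$, a PTAS would approximate $\alpha(J)$ arbitrarily well in
cubic graphs, which is NP-hard~\cite{AK}.
\end{proof}

\section{Approximation schemes for special graph classes}\label{sec:alg}

We work in a more general setting, in which agent $j$ has its own conflict graph
$G_j$ on $V$. An \emph{allocation} is a sequence of disjoint sets $X_j$, with $X_j$
independent in $G_j$. We may assume that $n\ge4$ and that $1/\eps$ is an integer
larger than $5$.

Consider an algorithm that receives rational \emph{targets} $q_1,\dots,q_k\ge0$
and returns an allocation $(Y_1,\dots,Y_k)$. It \emph{meets targets within
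$1-\eps$} if $p_j(Y_j)\ge(1-\eps)q_j$ for all $j$ whenever some allocation
satisfies $p_j(X_j)\ge q_j$ for all $j$.

\begin{observation}\label{obs:targets}
An algorithm that meets targets within $1-\eps$ in time $f(k,\eps)|I|^{O(1)}$
yields an EPAS for the satisfaction level and an EPAS for the total profit
$\sum_jp_j(X_j)$.
\end{observation}

\begin{proof}
Let $Q=\max_jp_j(V)$. Call an integer $q\le Q$ successful if the output for the
targets $(q,\dots,q)$ has satisfaction level at least $(1-\eps)q$, and call $Q+1$
unsuccessful. Binary search finds a successful $q\ge0$ such that $q+1$ is
unsuccessful. The optimum is then at most $q$.

For the total profit, try every power of two $B\le kQ$ and all targets in $[0,2B]$
that are multiples of $\eps B/k$. When the optimum lies in $[B,2B)$, rounding down
the profits of an optimal allocation to such targets loses at most $\eps B$.
\end{proof}

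\subsection{From $k$ agents to a single agent}

Discard the agents with target $0$, and put
\[
N=n/\eps,\qquad \tau=k^2/\eps .
\]
Replace each profit $p_j(v)$ by $\lfloor N\min\{p_j(v),q_j\}/q_j\rfloor$. A bundle
that met its target now has profit at least $N-n=(1-\eps)N$. A bundle with new
profit at least $\beta N$ has original profit at least $\beta q_j$. In our two
schemes we always use these profits, which lie in $\{0,\dots,N\}$.

An \emph{automaton} on a layout has a set of \emph{states} at every node. For each
inner node it has a set of \emph{allowed} triples, consisting of states of the
node and of its two children. Some states at the leaves are \emph{marked}. A
\emph{run} selects a state at every node so that all the resulting triples are
allowed. Its \emph{yield} is the set of items whose selected state is marked. The
\emph{size} of the automaton is the largest number of states at a node.

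\begin{lemma}\label{lem:dp}
Suppose that we are given $k$ automata of size at most $M$ on a common layout of
depth $O(\log n)$. Consider the problem of choosing a run of each automaton, and
pairwise disjoint sets $Y_j$ contained in the respective yields, so as to maximize
$\min_jp_j(Y_j)$. It can be approximated within $1-\eps$ in time
$(M\log n/\eps)^{O(k)}|I|^{O(1)}$.
\end{lemma}

\begin{proof}
Let $d$ be the depth and $\gamma=1+\eps/d$. Divide $\{0,\dots,nN\}$ into the class
$\{0\}$ and the classes given by the intervals $[\gamma^i,\gamma^{i+1})$. There are
$O(d\log(nN)/\eps)$ classes.

For every node $t$ and every $k$-tuple of states at $t$, we compute a list of
partial solutions on the subtree of $t$. At a leaf we list all possibilities. At
an inner node we combine the lists of the children along allowed triples. Then we
keep one partial solution for each $k$-tuple of classes that occurs for the
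profits. By induction, for every partial solution at a node of height $h$ there is
a listed one with the same states at that node in which each profit is at least
$\gamma^{-h}$ times as large. Finally, $\gamma^{-d}\ge1-\eps$.
\end{proof}

The next definition concerns a single agent. It allows a bundle to be replaced by
a quite different one, as long as the replacement is random and each new item is
unlikely to be used.

\begin{definition}
A \emph{sketch} for an agent with conflict graph $G$ and profit function $p$ is an
automaton with the following properties.
\begin{itemize}
\item[(S1)] Given a run, one can in polynomial time make its yield independent by
deleting items of total profit at most $\eps N$.
\item[(S2)] For every independent set $X$ there is a random set $Y$ with
$\Pr[v\in Y]\le1/\tau$ for all $v\notin X$, such that every outcome $Y$ is
contained in the yield of a run and satisfies $p(Y)\ge\min\{p(X),N\}-\eps N$.
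\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sketch}
Given sketches of size at most $M$ for all agents on a common layout of depth
$O(\log n)$, the targets can be met within $1-5\eps$ in time
$(M\log n/\eps)^{O(k)}|I|^{O(1)}$.
\end{lemma}

\begin{proof}
Let $(X_1,\dots,X_k)$ be an allocation that meets the targets. Draw the sets $Y_j$
given by (S2) independently. Then $p_j(Y_j)\ge(1-2\eps)N$. Put
\[
Y_j'=Y_j\setminus\bigcup_{i\ne j}(Y_i\setminus X_i).
\]
An item in $Y'_i\cap Y'_j$ with $i\neq j$ would lie in $X_i\cap X_j$, so these sets
are disjoint. Given $Y_j$, each of its items is removed with probability at most
$(k-1)/\tau$. By Markov's inequality,
\[
\Pr\bigl[p_j(Y_j')<(1-\eps)p_j(Y_j)\bigr]\le\frac{k-1}{\tau\eps}<\frac1k .
\]
Hence some outcome has $p_j(Y'_j)\ge(1-3\eps)N$ for all $j$. Lemma~\ref{lem:dp}
therefore finds runs and disjoint subsets of their yields with profits at least
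$(1-4\eps)N$. Applying (S1) gives an allocation with profits at least
$(1-5\eps)N$.
\end{proof}

Randomness is used only in this analysis. One case is easy for every graph.

\begin{observation}\label{obs:rich}
Given an independent set $S$ with $p(S)\ge2\tau N$, we can construct a sketch of
size one on any layout.
\end{observation}

\begin{proof}
Take the automaton whose only run has yield $S$. As no item has profit above $N$,
we can greedily form $\tau$ disjoint subsets of $S$ with profits in $[N,2N)$. Let
$Y$ be one of them, chosen uniformly.
\end{proof}

\subsection{Cocomparability graphs}

Fix one agent, with profit function $p$ and a cocomparability ordering
$v_1,\dots,v_n$ of its conflict graph. Let $W$ be the set of items of positive
profit. Write $u\prec v$ if $u$ precedes $v$ and is not adjacent to it. The
independent subsets of $W$ are the chains of this partial order. A most profitable
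chain in any subset of $W$ can be found by a longest path computation. Add a least
element $\bot$ and a greatest element $\top$, both of profit $0$. An element $x$
lies \emph{between} $u$ and $v$ if $u\prec x\prec v$.

A \emph{clock of length $H$} is an integer function $\varphi$ on
$W\cup\{\bot,\top\}$ such that $\varphi(\bot)=0$, $\varphi(\top)=H$, and
\[
\gap(u,v):=\varphi(v)-p(v)-\varphi(u)\ge0\qquad\text{whenever }u\prec v .
\]
We think of $v$ as occupying the \emph{time interval}
$[\varphi(v)-p(v),\varphi(v)]$. Every chain between $u$ and $v$ has profit at most
$\gap(u,v)$. Along a chain from $\bot$ to $\top$, the gaps of consecutive elements
sum to at most $H$.

For a set $\Pi$ of pairs $(u,v)$ with $u\prec v$, a \emph{$\Pi$-path} is a chain from
$\bot$ to $\top$ whose consecutive pairs all belong to $\Pi$. The first lemma says
that a sparse set of pairs suffices to follow the visits of any chain to a given
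set $L$ of moderate total profit.

\begin{lemma}\label{lem:skeleton}
Let $\varphi$ be a clock of length $H\ge2$, let $\lambda\ge1$ and
$0<\eta\le1/2$, and let $L\subseteq W$ satisfy $p(L)\le\lambda H$. In polynomial
time we can compute a set $\Pi$ of pairs $u\prec v$ in $L\cup\{\bot,\top\}$ with
the following properties, where $B=(\lambda\log H/\eta)^{O(1)}$.
\begin{itemize}
\item[(a)] $\sum_{(u,v)\in\Pi}\gap(u,v)\le BH$.
\item[(b)] For every $t$, at most $B$ elements $v$ occur in a pair $(u,v)\in\Pi$
with $\varphi(u)\le t\le\varphi(v)$.
\item[(c)] For every chain $X\subseteq W$ there are a $\Pi$-path and a set
$X'\subseteq X$ with $p(X')\ge p(X)-2\eta H$, such that $X'\cap L$ is contained in
the path and every other element of $X'$ lies between two consecutive elements of
the path.
\end{itemize}
\end{lemma}

\begin{proof}
Put
\[
c=\lceil\lambda/\eta\rceil,\qquad D=1+\lfloor\log_{4/3}H\rfloor,\qquad
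m=\lceil(D+1)/\eta\rceil,\qquad K=2cm(m+1).
\]
Remove from $L$ a most profitable chain, $c$ times in succession. Call these
(possibly empty) chains $C_1,\dots,C_c$, and let $L^\circ$ be their union. Every
chain in $L\setminus L^\circ$ has profit at most $p(L)/c\le\eta H$.

Let $s\ge1$ be a power of two. An \emph{$s$-block} is a nonempty set of the form
$\{v\in C_i:\lfloor\varphi(v)/s\rfloor=a\}$. Let $\Gamma_s$ consist of $\bot$,
$\top$, and the least elements of the $s$-blocks. Then
$\Gamma_1=L^\circ\cup\{\bot,\top\}$ and $\Gamma_{2s}\subseteq\Gamma_s$. The elements
of an $s$-block that are not in $\Gamma_s$ have total profit less than $s$.

The \emph{scale} of a pair $u\prec v$ is the least power of two $s\ge1$ with
$\gap(u,v)<2Ks$. A pair of scale $s>1$ has gap at least $Ks$, so at most $1+\log H$
scales occur. Let $\Pi$ consist of the pairs $u\prec v$ such that
$u,v\in\Gamma_s$, where $s$ is the scale of the pair.

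\smallskip
\emph{Properties (a) and (b).} Consider a closed interval of length $2Ks$, and the
elements of $C_i$ whose time intervals meet it. For all but at most one of them,
the value of $\varphi$ lies in the interval. So the interval meets the time
intervals of at most $B_0=c(2K+2)+2$ elements of $\Gamma_s$.

If $(u,v)\in\Pi$ has scale $s$ and $\varphi(u)\le t\le\varphi(v)$, then the time
interval of $v$ meets $[t,t+2Ks]$. If moreover $t<\varphi(v)-p(v)$, then the time
interval of $u$ meets $[t-2Ks,t]$. The first fact gives (b). Since $\gap(u,v)$
counts the integers $t$ with $\varphi(u)\le t<\varphi(v)-p(v)$, the two facts
together give (a). In both cases $B=(1+\log H)B_0^2$ suffices.

\smallskip
\emph{Property (c).} Start with the $\Pi$-path $(\bot,\top)$ and with
$X'=X\setminus(L\setminus L^\circ)$. This loses profit at most $\eta H$. We insert
elements into the path and delete elements from $X'$. Throughout, every element of
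$X'$ lies on the path or between two consecutive elements of it.

Let $(u,v)$ be a consecutive pair of the path, with gap $g$ and scale $s$. Let $F$
be the set of elements of $X'\cap L$ between $u$ and $v$. Call $y=p(F)$ the
\emph{load} of the pair, and call the pair \emph{open} if $y>g/m$. We show how to
split an open pair.

Let $F_0$ consist of those $x\in F$ for which the part of $F$ strictly below $x$ and
the part strictly above $x$ both have profit at most $3y/4$. The other elements of
$F$ form an initial and a final segment, each of profit less than $y/4$. Thus
$p(F_0)\ge y/2$. We choose an element $z\in\Gamma_s$ between $u$ and $v$ as follows.
\begin{enumerate}
\item If $F_0$ meets $\Gamma_s$, let $z$ be any element of $F_0\cap\Gamma_s$.
\item Otherwise $s>1$, and hence $g\ge Ks$. Some chain $C_i$ satisfies
\[
p(F_0\cap C_i)\ge\frac y{2c}>\frac{Ks}{2cm}=(m+1)s .
\]
As $F_0$ avoids $\Gamma_s$, there are elements $x_0\prec\dots\prec x_m$ of
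$F_0\cap C_i$ in distinct $s$-blocks. For some $a\in\{1,\dots,m\}$, the elements of
$X'$ between $x_{a-1}$ and $x_a$ have total profit at most $g/m$. Delete them from
$X'$, and let $z$ be the least element of the $s$-block of $x_a$. Then
$x_{a-1}\prec z\prec x_a$.
\end{enumerate}
In both cases every remaining element of $X'$ is equal or comparable to $z$.
Insert $z$ into the path. The pairs $(u,z)$ and $(z,v)$ have scale at most $s$, and
$u,z,v\in\Gamma_s$, so both pairs belong to $\Pi$. By the definition of $F_0$, their
loads are at most $3y/4$.

We proceed in rounds, splitting all open pairs in each round. The gaps sum to at
most $H$, so a round loses profit at most $H/m$. A pair that is not open never
changes. Hence a pair that is open after $D$ rounds has load at most
$(3/4)^DH<1$. This is impossible, since its load is a positive integer. At the end
we delete from $X'$ all elements of $L$ that are not on the path. As no pair is
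open, this loses at most $H/m$. The total loss is at most
$\eta H+(D+1)H/m\le2\eta H$.
\end{proof}

The set $W$ may have far more total profit than any chain, so
Lemma~\ref{lem:skeleton} is of no use with $L=W$. The key step is to construct a
set of moderate profit in which every chain has enough substitutes.

\begin{lemma}\label{lem:kernel}
Suppose that every chain has profit less than $2\tau N$. In time polynomial in
$n$, $k$, and $1/\eps$ we can compute a set $L\subseteq W$ with
\[
p(L)\le(k\log n/\eps)^{2^{O(k^2/\eps^2)}}N
\]
and the following property. For every chain $X\subseteq W$ there is a random chain
$Y\subseteq L$ such that always $p(Y)\ge p(X)-\eps N/2$, and
$\Pr[v\in Y]\le1/\tau$ for all $v\notin X$.
\end{lemma}

\begin{proof}
Put $H=2\tau N$, $r=12\tau/\eps$, and $\eta=1/r$. For $v\in W$, let $\varphi(v)$ be
the largest profit of a chain with greatest element $v$. With $\varphi(\bot)=0$ and
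$\varphi(\top)=H$, this is a clock.

We construct sets $\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_r=L$. Given
$L_i$, apply Lemma~\ref{lem:skeleton} to it with
$\lambda_i=\max\{1,p(L_i)/H\}$, and let $\Pi_i$ be the resulting set of pairs. For
each $(u,v)\in\Pi_i$ separately, take the set of all elements of $W\setminus L_i$
between $u$ and $v$. Remove from it a most profitable chain, $\tau$ times in
succession. This gives disjoint, possibly empty, chains
$S_1(u,v),\dots,S_\tau(u,v)$. Let $L_{i+1}$ be the union of $L_i$ and all these
chains.

Each chain $S_a(u,v)$ has profit at most $\gap(u,v)$. By property (a),
\[
\lambda_{i+1}\le\lambda_i+\tau(\lambda_i\log H/\eta)^{O(1)} .
\]
Iterating this $r=O(k^2/\eps^2)$ times gives the bound on $p(L)$.

Now let $X$ be a chain. As $p(X)\le H$, there is an index $i<r$ with
\begin{equation}\label{eq:layer}
p\bigl(X\cap(L_{i+1}\setminus L_i)\bigr)\le\eta H .
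\end{equation}
Take the $\Pi_i$-path and the set $X'$ given by property (c). Choose
$a\in\{1,\dots,\tau\}$ uniformly. Let $Y$ be the union of $X'\cap L_i$ and the chains
$S_a(u,v)$ of step $i$, over all consecutive pairs $(u,v)$ of the path. Since
$X'\cap L_i$ lies on the path, $Y$ is a chain. An element outside $X$ lies between
the ends of at most one consecutive pair, and in at most one of the $\tau$ chains
of that pair. So it belongs to $Y$ with probability at most $1/\tau$.

For a consecutive pair $(u,v)$, the elements of $X'\setminus L_{i+1}$ between $u$
and $v$ form a chain. This chain was still available when $S_a(u,v)$ was chosen, so
its profit is at most $p(S_a(u,v))$. Together with \eqref{eq:layer} this gives
\[
p(Y)\ge p(X'\cap L_i)+p(X'\setminus L_{i+1})\ge p(X')-\eta H\ge p(X)-3\eta H .
\]
Finally, $3\eta H=\eps N/2$.
\end{proof}

\begin{theorem}\label{thm:cocomp}
If the conflict graphs $G_1,\dots,G_k$ are given with a common cocomparability
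ordering, then targets can be met within $1-\eps$ in time
$2^{2^{O(k^2/\eps^2)}}|I|^{O(1)}$. In particular, \FD{} has an EPAS on
cocomparability graphs.
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_n$ be the ordering. As the layout, take a balanced binary tree
with the leaves in this order. We construct a sketch for each agent. If the agent
has a chain of profit at least $2\tau N$, we use Observation~\ref{obs:rich}.
Otherwise let $L$ be given by Lemma~\ref{lem:kernel}, and restrict the partial
order to $L$.

We now use a second clock, which follows the common ordering. Put
$t_i=p(L\cap\{v_1,\dots,v_i\})$, and let $\varphi(v_i)=t_i$ for $v_i\in L$. This
defines a clock of length $H=\max\{p(L),N\}$. Apply Lemma~\ref{lem:skeleton} with
$W=L$, $\lambda=1$, and $\eta=\eps N/(4H)$. We obtain a set $\Pi$ with
\[
B=(k\log n/\eps)^{2^{O(k^2/\eps^2)}} .
\]
By property (c), every chain in $L$ is contained in a $\Pi$-path after deleting
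profit at most $\eps N/2$.

For $0\le i\le n$, let $\Sigma_i$ be the set of those
$v\in\{v_{i+1},\dots,v_n,\top\}$ for which $(u,v)\in\Pi$ for some
$u\in\{\bot,v_1,\dots,v_i\}$. Property (b) with $t=t_i$ gives $|\Sigma_i|\le B$. Our
automaton records, for each $i$, the first element of a $\Pi$-path that comes after
position $i$. The leaf $v_i$ has the unmarked states $(x,x)$ with
$x\in\Sigma_{i-1}\cap\Sigma_i$. If $v_i\in\Sigma_{i-1}$, it also has the marked
states $(v_i,x)\in\Pi$. An inner node with leaves $v_{i+1},\dots,v_{i'}$ has the
states $\Sigma_i\times\Sigma_{i'}$. Its allowed triples are those of the form
$((x,z),(x,y),(y,z))$.

This automaton has size at most $B^2$, and its yields are exactly the $\Pi$-paths
without $\bot$ and $\top$. They are independent, so (S1) holds. For (S2), apply
Lemma~\ref{lem:kernel} to the items of $X$ with positive profit, and shrink each
outcome so that it lies on a $\Pi$-path. The two steps lose at most $\eps N$.

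The theorem follows from Lemma~\ref{lem:sketch}, inequality~\eqref{eq:log}, and
Observation~\ref{obs:targets}, after replacing $\eps$ by $\eps/5$.
\end{proof}

\subsection{Graphs with bounded mim-width and chromatic number}

Throughout this subsection $w\ge1$. We first balance the layout, in the way that
is customary for tree decompositions~\cite{BH}.

\begin{lemma}\label{lem:balance}
From a layout of mim-width at most $w$ we can compute in polynomial time a layout
of depth $O(\log n)$ and mim-width at most $6w$.
\end{lemma}

\begin{proof}
Call a connected subgraph of the given tree a \emph{piece} if at most three edges
leave it. If $A$ is the set of items in a piece, then $V\setminus A$ is the union of
at most three sides of cuts of the layout. Hence $\mim(A)\le3w$.

Starting with the whole tree, we split a piece by deleting one node. If at most two
edges leave the piece, we delete a centroid. The components are pieces of at most
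half the size. If three edges leave it, we delete the median of their ends in the
piece. Then at most two edges leave each component. The recursion has depth
$O(\log n)$. Each step divides the items of a piece into at most three nonempty
parts, where a deleted item counts as a part. A division into three parts is
replaced by two binary divisions, and the union of two parts has $\mim$ at most
$6w$.
\end{proof}

For a nonnegative weight function $p$ on a set $A$, the \emph{distance} of two
subsets is the weight of their symmetric difference. We use the packing bound of
Haussler~\cite{Haussler}: for $0<\delta\le1$, a family of subsets of $A$ with
VC-dimension at most $w$ and pairwise distances greater than $\delta\,p(A)$ has at
most $e(w+1)(2e/\delta)^w$ members. The next lemma holds for arbitrary nonnegative
integer profits.

\begin{lemma}\label{lem:additive}
Let $G$ be given with a layout of depth $d$ and mim-width at most $w$, and let
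$0<\eta<1$. In time $(2wd/\eta)^{O(w)}|I|^{O(1)}$ we can construct an automaton of
size $(2wd/\eta)^{O(w)}$ on this layout with the following properties. Every
independent set of items of positive profit is contained in the yield of a run.
Given any run, its yield can be made independent in polynomial time by deleting
profit at most $\eta\,p(V)$.
\end{lemma}

\begin{proof}
Put $\delta=\eta/(2d)$. For a node $t$ with $A=V_t$, let
\[
\mathcal R_t=\{A\setminus N(S):S\subseteq V\setminus A\}.
\]
If $S$ is minimal among the sets defining a given member, then each vertex of $S$
has a private neighbor in $A$, so $|S|\le w$ (cf.~\cite{BV}). Moreover,
$\mathcal R_t$ has VC-dimension at most $w$. Indeed, if $\{a_1,\dots,a_h\}$ is
shattered, then for each $i$ some vertex outside $A$ is adjacent to $a_i$ and to no
other $a_{i'}$. This gives an induced matching of size $h$ across the cut.

\smallskip
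\emph{The automaton.} Let $\mathcal C_0=\{A\}$. Given $\mathcal C_i$, consider the
sets $C$ and $C\setminus N(x)$ with $C\in\mathcal C_i$ and $x\notin A$. Let
$\mathcal C_{i+1}$ be a maximal subfamily of these sets with pairwise distances
greater than $\delta\,p(A)/w$. These families are contained in $\mathcal R_t$, so
they have size $(w/\delta)^{O(w)}$. Removing $N(x)$ from two sets does not increase
their distance. By induction, each set $A\setminus N(S)$ with $|S|\le i$ is within
distance $i\delta\,p(A)/w$ of a member of $\mathcal C_i$. We take $\mathcal C_w$ as
the set of states at $t$. Then every member of $\mathcal R_t$ is within distance
$\delta\,p(V_t)$ of a state.

A state at a leaf is marked if it is nonempty. At an inner node $t$, a triple
$(C,C',C'')$ is allowed if some set $Z\subseteq V_t$ with $p(Z)\le2\delta\,p(V_t)$
contains $(C'\cup C'')\setminus C$ and meets all edges between $C'$ and $C''$. We
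can test this, and find $Z$, by computing a minimum weight vertex cover in a
bipartite graph.

\smallskip
\emph{From a run to an independent set.} Delete from the yield the sets $Z$ of all
inner nodes. Their total profit is at most $2\delta d\,p(V)=\eta\,p(V)$. Each
remaining item belongs to the selected states of all its ancestors. Hence an edge
between two remaining items would be met by the set $Z$ of their lowest common
ancestor, which is impossible.

\smallskip
\emph{From an independent set to a run.} Let $X$ be an independent set of items of
positive profit. For each node $t$ put
\[
R_t=\{a\in V_t: N(a)\setminus V_t\subseteq N(X\cap V_t)\}.
\]
Then $X\cap V_t\subseteq R_t$. Also $R_t\in\mathcal R_t$, as witnessed by
$S=(V\setminus V_t)\setminus N(X\cap V_t)$. If $t$ has children $t'$ and $t''$, then
$R_{t'}\cup R_{t''}\subseteq R_t$. Furthermore, there is no edge $ab$ with
$a\in R_{t'}$ and $b\in R_{t''}$. Otherwise $b$ would have a neighbor
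$x\in X\cap V_{t'}$, because $a\in R_{t'}$. Then $x$ would have a neighbor in
$X\cap V_{t''}$, because $b\in R_{t''}$.

At every node $t$ select a state $C_t$ within distance $\delta\,p(V_t)$ of $R_t$.
The set
\[
Z=(R_t\setminus C_t)\cup(C_{t'}\setminus R_{t'})\cup(C_{t''}\setminus R_{t''})
\]
shows that $(C_t,C_{t'},C_{t''})$ is allowed. At a leaf $v\in X$ we have
$R_v=\{v\}$ and $\delta\,p(v)<p(v)$, so $C_v=\{v\}$. Thus the yield contains $X$.
\end{proof}

\begin{theorem}\label{thm:mim}
Suppose that all agents have the same conflict graph, given with a layout of
mim-width at most $w$ and a proper coloring with $\chi$ colors. Then targets can be
met within $1-\eps$, and \FD{} can be approximated within $1-\eps$, in time
$(kw\chi/\eps)^{O(kw)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Balance the layout by Lemma~\ref{lem:balance}, and consider one agent. If a color
class has profit at least $2\tau N$, use Observation~\ref{obs:rich}. Otherwise
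$p(V)<2\chi\tau N$. Then Lemma~\ref{lem:additive} with $\eta=\eps/(2\chi\tau)$ gives
a sketch, where in (S2) we let $Y$ consist of the items of $X$ with positive
profit. Its size is $(kw\chi\log n/\eps)^{O(w)}$. We conclude by
Lemma~\ref{lem:sketch}, inequality~\eqref{eq:log}, and the binary search of
Observation~\ref{obs:targets}.
\end{proof}

An \emph{interval bigraph} is a bipartite graph whose vertices can be represented
by intervals, so that two vertices on opposite sides are adjacent exactly when
their intervals meet. It is \emph{convex} if the intervals on one side can be
chosen to be points.

\begin{corollary}\label{cor:classes}
\FD{} has an EPAS with running time $(k/\eps)^{O(k)}|I|^{O(1)}$ on convex (and thus
on biconvex) bipartite graphs, on interval bigraphs given with a representation,
and on every class of bounded treewidth.
\end{corollary}

\begin{proof}
Order the vertices of an interval bigraph by their left endpoints. The vertices of
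a prefix that lie on the same side have nested neighborhoods outside the prefix.
This gives $w=\chi=2$. For convex graphs a representation can be
computed~\cite{BL}. For treewidth at most a constant $\ell$ we can compute a tree
decomposition~\cite{Bodlaender}, and from it a layout and a coloring with
$w,\chi\le\ell+1$ (see~\cite{Vatshelle}).
\end{proof}

\section{Further applications}\label{sec:app}

In \emph{just-in-time scheduling on unrelated machines}~\cite{SV}, job $v$ has a due
date $d(v)$. On machine $j$ it has a processing time $\ell_j(v)>0$ and a profit
$p_j(v)$. If it is assigned to that machine, it occupies the interval
$(d(v)-\ell_j(v),d(v)]$. Jobs on the same machine must not overlap, and jobs may be
rejected. This includes interval scheduling on eligible machines, which is
W[1]-hard with the number $k$ of machines as the parameter~\cite{HIMS}.

\begin{corollary}
Just-in-time scheduling on $k$ unrelated machines has an EPAS for maximizing the
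total profit, and an EPAS for maximizing the least profit of a machine.
\end{corollary}

\begin{proof}
Order the jobs by due date. A job $u$ and a later job $v$ are compatible on machine
$j$ exactly when $d(u)\le d(v)-\ell_j(v)$. This relation is transitive. So
Theorem~\ref{thm:cocomp} and Observation~\ref{obs:targets} apply.
\end{proof}

The second application needs no bound on the chromatic number. The exact problem is
W[1]-hard with parameter $w$~\cite{FGR}.

\begin{corollary}
Given a vertex-weighted graph with a layout of mim-width at most $w\ge1$ and a
number $0<\eps\le1/2$, a vertex cover of weight at most $1+\eps$ times the minimum
can be computed in time $(w/\eps)^{O(w)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
By the theorem of Nemhauser and Trotter~\cite{NT}, it suffices to achieve this
ratio on an induced subgraph in which every vertex cover has at least half of the
total weight. Restrict the layout to this subgraph, balance it, and apply
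Lemma~\ref{lem:additive} with $\eta=\eps/2$. Find a run with a heaviest yield by
dynamic programming, and make its yield independent. The complement is a vertex
cover. Its weight exceeds the minimum by at most $\eta$ times the total weight. The
running time follows from~\eqref{eq:log}.
\end{proof}

\section{Conclusions}

The number of agents can be removed from the exponent for three of the four classes
studied in~\cite{source}. For chordal graphs it cannot, unless
$\mathrm{FPT}=\mathrm W[1]$. The obstruction is a choice that fixes a complicated
subset of the contested items all at once. In a partial order, two chains through
a common item can exchange their tails, and this is what makes substitutes
available.

Several questions remain open. Can the dependence on $k$ and $1/\eps$ in
Theorem~\ref{thm:cocomp} be made singly exponential? Does Theorem~\ref{thm:mim}
hold when no layout is given? What is the best ratio achievable on chordal graphs
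in time $f(k)|I|^{O(1)}$? We have not tried to optimize the constant $47/48$.
Finally, we ask whether every hereditary class of chordal graphs that does not
contain all split graphs admits an EPAS.

\end{document}
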